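# Selective Encoding with Side Information at the Receiver: Slepian–Wolf Coding Can Square the Age of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter observes i.i.d. finite-valued status updates at Poisson times and describes them over a noiseless link of unit rate. With each update, the receiver obtains a correlated observation, so only the receiver knows which values are most probable. The nodes know the arrival times, share randomness, and may err with probability $\varepsilon$. We study the minimum average age over all causal codes.

Without feedback, we determine this age for every source by a single-letter Wyner–Ziv expression, up to absolute factors in the age and in $\varepsilon$ and an additive $O(\log(1/\varepsilon))$. We then show that the Slepian–Wolf no-loss principle fails for age. At a fixed arrival rate and fixed $\varepsilon\le 1/8$, hiding the side information from the transmitter at most squares the order of the minimum age. For some sources it does square it, even with feedback.

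For long updates, proportionally slow arrivals, subexponentially vanishing error, and a nonzero but subexponential feedback rate, we find the exact leading term of the worst-case age among sources with a given information spectrum. It is the optimal age of a preemptive queue that does not know its job sizes. Finally, we show that without feedback, encoding the updates separately can also cost a square.

## I. Introduction

The age of information at a receiver is the time elapsed since the generation of the update that it currently holds. It has been studied extensively in queueing and scheduling, where the time needed to deliver an update is usually part of the model [2]. In timely source coding, this time is determined by the code [3]–[5].

Bastopcu, Buyukates and Ulukus [1] showed that a transmitter can lower the age by encoding only the $k$ most probable values. It discards the others or replaces them with an empty symbol. This works because the receiver needs only one recent update, so the transmitter can choose one that is cheap to describe.

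In this work, we ask what remains of this gain when the receiver has side information, such as its own measurement or prediction. The most probable values then change from one update to the next, and the transmitter does not know them. For the rate of lossless compression, this ignorance costs nothing, by the Slepian–Wolf theorem [6]. For age, we obtain four results in the model of Section II.

1. **A coding theorem.** Let $r(\varepsilon)$ be the single-letter rate of decoded updates in a Wyner–Ziv system [7] whose decoder may output an empty symbol. For every source and $\varepsilon<1/2$, the minimum age without feedback lies between $1/(4r(2\varepsilon))$ and $17/r(\varepsilon/8)+O(\log(1/\varepsilon))$ (Theorem 1).

2. **A square law.** Fix the arrival rate and $\varepsilon\le1/8$. If a transmitter that sees the side information attains age $\Delta^\circ$, one that does not can attain $O(1+(\Delta^\circ)^2)$. This order is necessary for some sources, even with feedback at a rate $2^{\Omega(\Delta^\circ)}$ (Theorem 2).

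3. **The exact worst case with feedback.** Suppose that the conditional information of an update, divided by $m$, converges in law to $F$ on $(0,\infty)$, and that the arrival rate is $\nu/m$. Allow between $1$ and $2^{o(m)}$ feedback bits per unit time, and let the error vanish subexponentially. Then the worst-case minimum age is $mV(\nu,F)+o(m)$, where $V$ is the optimal age of a preemptive queue with hidden job sizes of law $F$ (Theorem 3).

4. **The need to mix updates.** At a fixed arrival rate and without feedback, there are sources for which parities of several updates give age $O(b)$. For these sources, codes in which each bit describes a single update have age $\Omega(b^2)$ when $\varepsilon\le1/8$ (Theorem 4).

The lower bounds in Theorems 2 and 3 use specially constructed sources whose side information is an exponentially large table.

Besides [1], the closest work is that of Chang and Sahai [8]. They show that ignorance of side information can reduce the error exponent with delay when every symbol must be decoded. Selection plays no role there. In [1] and [3]–[5], the transmitter knows the probabilities that the receiver uses. References [9]–[11] optimize preemption under random service times, taking the queue as given. Theorem 3 derives a queue from a coding problem and proves a converse against all interactive codes. Our queue also permits interrupted jobs to be stored and resumed.

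Several of our tools are known. The one-shot code in Theorem 1 follows the correlated sampling methods of [12], [13]. Rateless hashing with acknowledgments appears in [14], and the parity code in Theorem 4 is an index code in the sense of [17]. Our converses draw on direct-sum arguments [15] and on the idea of simulating a protocol by a query algorithm [16]. The main new step is a simulation that runs causally and preserves the speed of the link to first order.

## II. System Model and Problem Formulation

Updates arrive at the points $\tau_1<\tau_2<\cdots$ of a Poisson process of rate $\lambda$. Update $j$ is a pair $(X_j,Y_j)$. The pairs are i.i.d., have a known pmf on a finite alphabet, and are independent of the arrival times. At time $\tau_j$, the transmitter observes $X_j$ and the receiver observes $Y_j$. The nodes share unlimited randomness that is independent of the source. Logarithms are binary, and
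$$\imath(x|y)=-\log P_{X|Y}(x|y).$$

### A. Causal Codes

At each integer time, the receiver sends $f\ge0$ feedback bits, which arrive immediately. The transmitter then sends one forward bit, which arrives one time unit later. Each bit may depend on everything that its sender has observed. In particular, a code may store, discard, preempt and combine updates. Unlike in [1], the link has no free idle symbol.

At each time $t$, the receiver outputs the index $J(t)$ of an update that has arrived, together with an estimate $\hat X(t)$. It starts with a known dummy update at $\tau_0=0$. The output is *correct* if $\hat X(t)=X_{J(t)}$, and *wrong* otherwise.

### B. Problem Formulation

The average age and the error probability of a code are
$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E[t-\tau_{J(t)}]\,dt,\qquad \limsup_{T\to\infty}\frac1T\int_0^T\mathbb P\big(\hat X(t)\ne X_{J(t)}\big)\,dt .$$
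Let $\Delta_f(\varepsilon)$ be the infimum of the average age over codes with feedback rate $f$ and error probability at most $\varepsilon$. Let $\Delta^\circ(\varepsilon)$ be the same infimum for an *informed* transmitter, which also observes the $Y_j$.

We use two elementary facts throughout.

*Windows.* For a window $(t-w,t]$, let $\Omega$ consist of $t$, the shared randomness, all arrival times, and the pairs that arrived by time $t-w$. Given $\Omega$, the code is deterministic and the pairs in the window are i.i.d. We number them $1,\dots,M$ in order of arrival. At most $w$ forward bits are sent in the window and received by time $t$.

Call the output at time $t$ *fresh* if its update arrived in the window. Consider a code with average age $\Delta$ and error probability $\varepsilon$, and take $t$ uniform on $[w,T]$. As $T\to\infty$, Markov's inequality and the definitions give
$$\mathbb P(\text{fresh})\ge1-\Delta/w-o(1),\qquad \mathbb P(\text{wrong})\le\varepsilon+o(1).\tag{1}$$

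*Frames.* Divide time into frames of $n$ units, and describe each frame during the next one. Suppose that the receiver adopts an update from a frame with probability $\sigma$, independently across frames. The age just after an adoption is at most $2n$, and the time-average interval since the last adoption is $n(1/\sigma-1/2)$. Hence
$$\Delta\le n\,(3/2+1/\sigma).\tag{2}$$

## III. Average Age Analysis Without Feedback

A *test channel* consists of a finite random variable $U$ such that $U-X-Y$ is a Markov chain, and a decoder $g(U,Y)$. The decoder outputs a source value or the empty symbol $x_e$. Write $s=\mathbb P(g\ne x_e)$ and define
$$r(\varepsilon)=\sup\big\{\lambda s:\ \lambda I(U;X|Y)\le1,\ \ \mathbb P(g\notin\{X,x_e\})\le\varepsilon s\big\}.$$
Highest $k$ selective encoding with an empty symbol [1] corresponds to the test channel with $U=X$ on the $k$ most probable values and $U=x_e$ otherwise.

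Theorem 1 shows that the best test channel governs the minimum age.

**Theorem 1.** *For every source, every $\lambda>0$ and every $\varepsilon\in(0,1/2)$,*
$$\frac1{4r(2\varepsilon)}\le\Delta_0(\varepsilon)\le\frac{17}{r(\varepsilon/8)}+110\log\frac1\varepsilon+800 .$$

**Proof:** *Lower bound.* Take a code with average age $\Delta$ and a window of length $w>2\Delta$. By (1), for large $T$ we have $\mathbb P(\text{fresh})>1/2$ and $\mathbb P(\text{wrong})\le2\varepsilon\,\mathbb P(\text{fresh})$.

Fix $\Omega$, and let $\Pi$ be the bits sent in the window and received by $t$. Set $U_j=(\Pi,(Y_i)_{i\ne j})$. Let $g_j(U_j,Y_j)$ be $\hat X(t)$ if $J(t)=j$, and $x_e$ otherwise. Without feedback, $\Pi$ is a function of $X^M$, so this is a test channel. The $X_j$ are independent given $Y^M$, and therefore
$$\sum_{j=1}^M I(U_j;X_j|Y_j)=\sum_{j=1}^M I(\Pi;X_j|Y^M)\le I(\Pi;X^M|Y^M)\le w .$$

Mix these test channels by summing over $j$, averaging over $\Omega$, and dividing by $\mathbb EM=\lambda w$. The resulting triple of information, nonempty probability and error probability lies in the convex hull of the individual triples. Finite time sharing therefore attains it.

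The mixture has information at most $1/\lambda$, has $s=\mathbb P(\text{fresh})/(\lambda w)$, and has error probability at most $2\varepsilon s$. Thus $r(2\varepsilon)\ge1/(2w)$. Now let $w\downarrow2\Delta$.

*Upper bound.* Fix a test channel with $s>0$ that is feasible for $r(\varepsilon/8)$. Put
$$\kappa=\lceil\log(1/\varepsilon)\rceil+6,\qquad n=\max\{\lceil3/(\lambda s)\rceil,\,20\kappa\}.$$
Use frames of length $n$, and keep each arrival with probability $1/3$ using shared randomness. Let $\mathbf X,\mathbf Y$ be the vectors of kept values in a frame, and apply the test channel coordinatewise.

For each possible output vector $\mathbf u$, the nodes share an independent unit exponential $E_{\mathbf u}$ and an independent uniform $n$-bit label. The transmitter sends the label of
$$\mathbf U=\arg\min_{\mathbf u}E_{\mathbf u}/P(\mathbf u|\mathbf X).$$
Given $(\mathbf X,\mathbf Y)$, this vector has law $P(\cdot|\mathbf X)$, and the minimum $W$ is a unit exponential. The receiver forms the list
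$$\{\mathbf u:\ E_{\mathbf u}\le2^{n-\kappa}P(\mathbf u|\mathbf Y)\}.$$
If exactly one member has the received label, it applies $g$ coordinatewise and adopts the last nonempty result, if there is one.

The expected list size is at most $2^{n-\kappa}$. A member other than $\mathbf U$ therefore has the received label with probability at most $2^{-\kappa}$.

The vector $\mathbf U$ is missing from the list exactly when $\Xi+\log W>n-\kappa$, where
$$\Xi=\log\frac{P(\mathbf U|\mathbf X)}{P(\mathbf U|\mathbf Y)} .$$
We have $\mathbb E\,\Xi=(\lambda n/3)I(U;X|Y)\le n/3$ and $\mathbb E\,2^{-\Xi}\le1$. Since $\log^+v\le v$, both $\mathbb E\,\Xi^-$ and $\mathbb E\log^+W$ are at most $1$. By Markov's inequality, $\mathbf U$ is missing with probability at most $(n/3+2)/(n-\kappa)<0.37$.

The number of nonempty coordinates of $g(\mathbf U,\mathbf Y)$ is Poisson with mean $\lambda ns/3\ge1$. Hence
$$\sigma\ge1-e^{-1}-0.37-2^{-\kappa}>1/4 .$$
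The last nonempty coordinate is wrong with probability at most $\varepsilon/8$. The error probability of the code is thus at most $(\varepsilon/8+2^{-\kappa})/\sigma\le\varepsilon$. By (2), its age is at most $5.5n$. Optimizing the test channel completes the proof. ∎

The proof uses only that correctness is determined by $X_j$, $Y_j$ and the output. With the corresponding change in $r$, the theorem also holds for computing a function of an update, or reproducing it within a given distortion on a finite alphabet.

We next construct sources for which even feedback does not help to find the cheap updates.

## IV. Sources with a Hidden Ranking

Let $B$ be a random integer in $\{1,\dots,\beta\}$, called the *size*, and let $N=2^{3\beta}$. In the *table source*, $Y$ contains a list of $2^b$ entries for each $b\in\{1,\dots,\beta\}$. All entries are uniform on $\{1,\dots,N\}$ and independent of each other and of $B$. The value $X$ is a uniformly chosen entry of list $B$. The size is independent of $X$ alone and of $Y$ alone.

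Fix a code with feedback, a window, $\Omega$, and the sizes $b_1,\dots,b_M$. Write $x$ and $y$ for the vectors of values and tables in the window. A *transcript* $\pi$ consists of all bits sent in either direction from the start of the window up to a given time.

Let $\mathcal A_\pi$ be the set of $x$ for which every forward bit of $\pi$ is the transmitter's response to the preceding bits. Define $\mathcal Y_\pi$ in the same way for the receiver. Then $\pi$ occurs exactly when $x\in\mathcal A_\pi$ and $y\in\mathcal Y_\pi$.

Let $a_j(\pi,x)$ be the probability of $\mathcal A_\pi$ when $x_1,\dots,x_j$ are kept and the other coordinates are drawn independently and uniformly. For all $x$, $y$ and $j$, the transcripts up to any given time satisfy
$$\sum_{\pi:\,y\in\mathcal Y_\pi}a_j(\pi,x)=1.\tag{3}$$
For $x\in\mathcal A_\pi$, define the *service* received by update $j$ as
$$\ell_j(\pi,x)=\log\frac{a_j(\pi,x)}{a_{j-1}(\pi,x)} .$$
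It is at most $\log N$. It is zero if $\pi$ is empty or ends before update $j$ arrives.

For $0\le c\le M$, let $P_c$ be the law obtained by replacing $X_{c+1},\dots,X_M$ with independent uniform values, leaving the tables unchanged. Thus $P_M$ is the true law, and $P_c$ does not depend on $b_{c+1},\dots,b_M$.

Lemma 1 shows that, under $P_c$, the services behave like work done by a server of unit speed.

**Lemma 1.** *Let $\pi$ and $\pi'$ be the transcripts at two fixed times, where $\pi'$ extends $\pi$ by at most $n$ forward bits. Put $D_j=\ell_j(\pi',x)-\ell_j(\pi,x)$. Then, under $P_c$,*
$$\mathbb E\,2^{-D_j}\le1\quad(j>c),\qquad \mathbb E\,2^{\sum_{j>c}D_j}\le2^n .$$

**Proof:** For $j\ge c$, condition on $y$, on $x_1,\dots,x_j$ and on $\pi$. A continuation $\pi'$ with $y\in\mathcal Y_{\pi'}$ then has probability $a_j(\pi',x)/a_j(\pi,x)$. For $j>c$, the conditional mean of $2^{-D_j}$ is therefore at most
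$$\sum_{\pi'}\frac{a_{j-1}(\pi',x)}{a_{j-1}(\pi,x)}=1 .$$

On the transcripts that occur, $a_M=1$. Hence $2^{\sum_{j>c}D_j}=a_c(\pi,x)/a_c(\pi',x)$, which is the reciprocal of the conditional probability of $\pi'$ for $j=c$. Its conditional mean is the number of possible continuations. Given $y$, these are determined by their forward bits, so there are at most $2^n$. ∎

Lemma 2 shows that an update whose service is below its size cannot be decoded, and that its size has had almost no effect.

**Lemma 2.** *Consider transcripts of $K$ bits, let $0<\gamma\le\beta$, and put*
$$\xi=2^{-\gamma/3}+2^{K+1}N^M\exp(-2^{\gamma/3}/3).$$
*Let $\Gamma$ be a fixed set of pairs $(\pi,x)$ with $x\in\mathcal A_\pi$ and $\ell_j(\pi,x)\le b_j-\gamma$ for all $j>c$. Then:*

*(a) $|P_M(\Gamma)-P_c(\Gamma)|\le M\xi$.*

*(b) If $(J,\hat X)$ is a function of $(\pi,y)$, then $P_M(\Gamma,\ J>c,\ \hat X=X_J)\le M(M+1)\xi$.*

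**Proof:** Fix $j>c$. Let $\varphi(\pi,x_1,\dots,x_j)$ be the probability that $(\pi,x)\in\Gamma$ when the later coordinates are uniform. Since $\ell_j$ depends only on $\pi$ and $x_1,\dots,x_j$,
$$\varphi\le a_j,\qquad \varphi\le2^{b_j-\gamma}a_{j-1}.\tag{4}$$

Fix $\pi$ and $x_1,\dots,x_{j-1}$ with $a_{j-1}>0$. As a function of a uniform $x_j$, the ratio $\varphi/a_{j-1}$ lies in $[0,2^{b_j-\gamma}]$ and has mean at most $1$. Its variance is thus at most $2^{b_j-\gamma}$. List $b_j$ of table $Y_j$ supplies $2^{b_j}$ independent samples. By Bernstein's inequality, the sample average differs from the mean by more than $2^{-\gamma/3}$ with probability at most $2\exp(-2^{\gamma/3}/3)$.

Take a union bound over the at most $2^KN^M$ choices of $(\pi,x_1,\dots,x_{j-1})$. Outside the exceptional event, the list average and the uniform average of $\varphi$ differ by at most $2^{-\gamma/3}a_{j-1}$ for all choices at once.

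Let $H$ be any event determined by $(\pi,y,x_1,\dots,x_{j-1})$. The variables $(y,x_1,\dots,x_{j-1})$ have the same law under $P_j$ and $P_{j-1}$. Given them, the probability of $\Gamma\cap H$ is a sum over the transcripts that satisfy $H$ and $y\in\mathcal Y_\pi$. Its terms are list averages of $\varphi$ under $P_j$, and uniform averages under $P_{j-1}$. By (3),
$$|P_j(\Gamma\cap H)-P_{j-1}(\Gamma\cap H)|\le\xi.\tag{5}$$
Summing over $j>c$, with $H$ the sure event, proves (a).

For (b), let $H_j=\{J=j,\ \hat X=X_j\}$. Applying (5) at the indices $j+1,\dots,M$ gives
$$P_M(\Gamma\cap H_j)\le P_j(\Gamma\cap H_j)+(M-1)\xi .$$
List $b_j$ has a repeated entry with probability at most $2^{2\beta}/N\le2^{-\gamma}$. Otherwise, given $(y,x_1,\dots,x_{j-1})$, each value of $X_j$ has probability at most $2^{-b_j}$. Each transcript specifies one guess, so (3) and (4) bound the conditional probability of $\Gamma\cap H_j$ by
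$$\sum_{\pi:\,y\in\mathcal Y_\pi}2^{-b_j}\,2^{b_j-\gamma}a_{j-1}(\pi,x)=2^{-\gamma}.$$
Thus $P_j(\Gamma\cap H_j)\le2\xi$. Summing over $j$ proves (b). ∎

## V. Age Penalty Under Receiver-Only Side Information

Theorem 2 determines the largest order of the loss from hiding the side information from the transmitter.

**Theorem 2.** *Let $0<\varepsilon\le1/8$.*

*(a) There is an absolute constant $C$ such that, for every source and every $\lambda$,*
$$\Delta_0(\varepsilon)\le C(L+\lambda L^2),\qquad L=\Delta^\circ(\varepsilon)+\log\frac{1+\lambda}{\varepsilon}.$$

*(b) For every fixed $\lambda>0$ and all sufficiently large integers $b$, there is a source with*
$$\Delta^\circ(0)\le11b\qquad\text{and}\qquad\Delta_f(\varepsilon)\ge\lambda b^2/50\quad\text{for all }f\le2^{b/7}.$$

**Proof:** (a) Let $w=4\Delta^\circ(\varepsilon)+1$ and $q=\mathbb P(\imath(X|Y)\le w+2)$. By (1), a nearly optimal informed code has a fresh and correct output with probability at least $1/2$.

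Given $\Omega$ and the side information in the window, the output takes at most $2^w$ values. Each value $(j,x)$ with $\imath(x|Y_j)>w+2$ is correct with probability less than $2^{-w-2}$. The window contains an update with $\imath(X_j|Y_j)\le w+2$ with probability at most $\lambda wq$. Hence $1/2\le1/4+\lambda wq$, that is, $q\ge1/(4\lambda w)$.

Put $k=\lceil w+2+\log(8/(\varepsilon q))\rceil$ and $\alpha=\min\{1,1/(\lambda k)\}$. With probability $\alpha$, let $U$ consist of a uniformly random $k$-bit hash function and its value at $X$. Otherwise, let $U$ be blank. The decoder outputs the first $x$ with $\imath(x|Y)\le w+2$ and a matching hash. If $U$ is blank or there is no such $x$, it outputs $x_e$.

This test channel has $I(U;X|Y)\le\alpha k\le1/\lambda$ and $s\ge\alpha q$. Its error probability is at most $\alpha2^{w+2-k}\le\varepsilon s/8$. Therefore
$$\frac1{r(\varepsilon/8)}\le\frac1{\lambda\alpha q}\le4w(1+\lambda k).$$
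Both $w$ and $k$ are $O(L)$, so Theorem 1 gives (a).

(b) Let $\Lambda=\lceil\lambda b\rceil$ and $\beta=\Lambda b$. Take the table source with $B=b$ with probability $1/\Lambda$, and $B=\beta$ otherwise. Then $\mathbb E[1/B]\le2/\beta$.

An informed transmitter uses frames of length $3b$. Among the first $2^b$ arrivals of a frame, it looks for one whose value occurs in list $b$ of its table. It sends a flag, the index of the arrival, and the position in the list, using $2b+1$ bits. For large $b$, this succeeds with probability at least $1/2$. The code never errs, and (2) gives $\Delta^\circ(0)\le11b$.

For the converse, take $w=\beta/25$ and $\Gamma=\{\ell_j\le b_j/2\text{ for all }j\}$, using the transcript of the whole window. This transcript has at most $w+1$ forward bits. Under $P_0$, Lemma 1 and Jensen's inequality give $\mathbb E\,2^{-\ell_j}\le1$ and $\sum_j\mathbb E\ell_j\le w+1$.

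The quantity $\ell_j+(2^{-\ell_j}-1)\log e$ is nonnegative, exceeds $\ell_j-2$, and has mean at most $\mathbb E\ell_j$. For $b\ge12$, it follows that
$$P_0(\ell_j>b_j/2)\le\frac{\mathbb E\ell_j}{b_j/2-2}\le\frac{3\,\mathbb E\ell_j}{b_j}.$$
The law $P_0$ does not depend on the sizes. Averaged over the sizes, $P_0(\Gamma^c)$ is therefore at most $6(w+1)/\beta\le1/4$ for large $b$.

With probability $1-o(1)$, we have $M\le b^3$. In that case, Lemma 2 applies with $c=0$, $\gamma=b/2$ and $K\le(f+1)(w+1)$, and $\xi=O(2^{-b/6})$. The output is thus fresh and correct with probability at most $1/4+o(1)$. Since $\varepsilon\le1/8$, (1) gives $\Delta\ge w/2\ge\lambda b^2/50$ for large $b$. ∎

For the sources in (b), part (a) forces $\Delta^\circ(\varepsilon)=\Theta(b)$ at fixed $\lambda$ and $\varepsilon$. Their minimum age is therefore of order exactly $\Delta^\circ(\varepsilon)^2$. In the following section, we sharpen the converse to obtain a leading constant.

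## VI. Optimal Code Design Under Feedback

### A. A Queue with Hidden Job Sizes

Jobs arrive at Poisson rate $\nu$ with i.i.d. sizes $S_j\sim F$, where $F$ is a law on $(0,\infty)$. A server of unit speed may store jobs, share its effort among them, preempt them and resume them. Job $j$ is delivered when its attained service $v_j(t)$ reaches $S_j$. The age is measured from the arrival of the newest delivered job.

A *blind scheduler* observes only arrivals, deliveries and a random seed. Formally, its service paths on $[0,t]$ do not depend on later arrivals. They also remain the same if the sizes of jobs unfinished at time $t$ are changed to other values above their attained services.

Let $V=V(\nu,F)$ be the infimum of the average age over blind schedulers. Let $V_h$ be the infimum of the expected average age over $[0,h]$, starting with no jobs and age zero.

**Lemma 3.** *We have $V<\infty$, $V_h\le V$ for all $h$, and $V_h\to V$ as $h\to\infty$.*

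**Proof:** Choose $s_0$ with $F((0,s_0))>0$. A *recovery* waits for a new arrival, serves it for at most $s_0$, and repeats until a job is delivered. Its duration $D$ is independent of the past and has a finite second moment. It ends with age at most $s_0$. Repeating recoveries shows that $V<\infty$.

Restrict any blind scheduler to the jobs arriving in $(kh,(k+1)h]$, and regard all earlier arrivals and sizes as part of its seed. The result is a blind scheduler for horizon $h$ with no larger age. Averaging over $k$ gives $V_h\le V$.

Conversely, take a scheduler for horizon $h$ whose age curve has expected area $A$. If $a$ is its final age, or its time to the first delivery capped at $h$, then the area is at least $a^2/2$. Both quantities therefore have mean at most $\sqrt{2A}$.

Alternate this scheduler with recoveries. The expected area per cycle is at most
$$A+s_0\sqrt{2A}+(s_0+\sqrt{2A})\,\mathbb ED+\mathbb E[D^2]/2 .$$
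By the renewal-reward theorem, the average age is at most
$$\big(A+C'(1+\sqrt A)\big)/h,\tag{6}$$
where $C'$ depends only on $\nu$ and $F$. Letting $A\downarrow hV_h\le hV$ gives $V\le V_h+O(h^{-1/2})$. ∎

### B. The Worst-Case Minimum Age

Theorem 3 identifies this queue as the exact worst case among sources with a given limiting law of conditional information.

**Theorem 3.** *Fix $\nu>0$ and a law $F$ on $(0,\infty)$. Let the arrival rate be $\nu/m$, let $1\le f_m\le2^{o(m)}$, and let $\varepsilon_m\to0$ with $\log(1/\varepsilon_m)=o(m)$.*

*(a) For every sequence of sources such that $\imath(X|Y)/m$ converges in law to $F$,*
$$\limsup_{m\to\infty}\Delta_{f_m}(\varepsilon_m)/m\le V(\nu,F).$$

*(b) The table sources with $\beta=m^2$ and $B=\min\{\lceil mS\rceil,m^2\}$, where $S\sim F$, form such a sequence, and for them*
$$\lim_{m\to\infty}\Delta_{f_m}(\varepsilon_m)/m=V(\nu,F).$$

In both proofs, we measure time in units of $m$. We fix a horizon $h$ and a small $\eta$ such that $h/\eta$ is an integer, and set $t_i=i\eta$. The number of arrivals in $(0,h]$ is $M$.

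**Proof of (a):** Put $\kappa=\lceil2\log(1/\varepsilon_m)+\sqrt m\rceil=o(m)$. For each update and each source value, the nodes share an independent infinite string of fair bits. To serve update $j$, the transmitter sends the next bit of the string of $X_j$.

The receiver accepts $x$ once $\lceil\imath(x|Y_j)\rceil+\kappa$ bits have arrived and agree with the string of $x$. It announces an acceptance with one feedback bit, and always outputs the newest accepted update. A wrong value is accepted with probability at most $\sum_xP(x|Y_j)2^{-\kappa}=2^{-\kappa}$.

The numbers $R_j$ of bits needed for acceptance are i.i.d., and $R_j/m$ converges in law to $F$. By quantile coupling, there are i.i.d. variables $S_j\sim F$ with $R_j/m-S_j\to0$ in probability. Each $S_j$ is computable from $R_j$ and shared randomness. With probability $1-o(1)$, all $M$ updates satisfy $|R_j/m-S_j|\le\eta$. We assume this below, as the complement contributes $o(1)$ to the expected area.

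The nodes imitate a blind scheduler for the sizes $S_j$ with expected area at most $hV+1$ on $[0,h]$. Stage $i$ starts once time $t_i$ has been reached and stage $i-1$ has ended. For every update that arrived by $t_i$, it raises the number of bits sent to
$$\lceil m(v_j(t_{i-1})+2\eta)\rceil,$$
stopping earlier upon acceptance.

After this stage, both nodes know $S_j$ for the accepted updates. Every other update has $S_j>v_j(t_{i-1})+\eta$, so the scheduler cannot finish it by $t_i$. By blindness, both nodes can compute the service paths up to $t_i$, as the next stage requires. Moreover, every job that the scheduler delivers by $t_i$ has been accepted.

A stage takes at most $\eta+o(1)$, plus $2\eta$ for each new arrival. Stage $i$ therefore ends by $t_i+(2M+1)\eta+o(1)$. Each delivery is delayed by at most $(2M+2)\eta+o(1)$, which increases the area on $[0,h]$ by at most $h$ times this amount. For small $\eta$ and large $m$, the expected area is at most $hV+2$.

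Stop the imitation at time $h$, and alternate it with recoveries as in Lemma 3. Their success probabilities are bounded away from zero for large $m$, so (6) holds with a constant independent of $m$. The average age is at most $V+O(h^{-1/2})$.

An output in a cycle can be wrong only if a wrong value was accepted in that cycle or the preceding one. For fixed $h$, this has probability $O(2^{-\kappa})$. Cycle lengths have bounded second moments, so the Cauchy–Schwarz inequality bounds the error probability by $O(2^{-\kappa/2})$. This is at most $\varepsilon_m$ for large $m$. Letting $h\to\infty$ proves (a). ∎

**Proof of (b):** With probability $1-o(1)$, all entries of a table are distinct. In that case, $\imath(X|Y)=B-\log P_B(B)$. The last term exceeds $\sqrt m$ with probability at most $m^22^{-\sqrt m}$. Hence $\imath(X|Y)/m$ converges in law to $F$.

For the lower bound, we turn an arbitrary code into a blind scheduler. Take any window of length $h$ and shift it to $(0,h]$. Condition on the shared randomness and everything that arrived earlier. Let $S_j\sim F$ be the variables that generate the sizes $b_j$ in the window, and define
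$$G=\{M\le\eta^{-1/2},\ \ 3\eta<S_j\le m\text{ for all }j\le M\}.$$
Then $\mathbb P(G^c)\to0$ as $m\to\infty$ and then $\eta\to0$. Take $\eta$ small enough that $(2M+1)\eta\le1$ on $G$.

The estimates in Steps 1 and 2 are conditional on arrival times and sizes in $G$. We call a quantity *negligible* if it is $2^{-\Omega(m)}$ for fixed $h$ and $\eta$, uniformly in the code and the conditioning.

*Step 1: A coarse record of the services.* Let $\pi_i$ be the transcript up to $t_i$. Let $Z_{i,j}$ be $\ell_j(\pi_i,x)^+/m$, rounded up to a multiple of $\eta^2$. Write $Z_i=(Z_{i,j})_j$ and $Z^i=(Z_0,\dots,Z_i)$, where $Z_0=0$. Since $\ell_j\le3m^2$, the number of possible records is polynomial in $m$.

Define
$$c_i=\max\{j:\ S_j\le Z_{k,j}+3\eta\text{ for some }k<i\},$$
with $c_i=0$ if the set is empty. Call step $i$ *regular* if
$$\sum_{j>c_i}(Z_{i,j}-Z_{i-1,j})^+\le\eta+(2M+1)\eta^2.\tag{7}$$

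Fix a record $z^{i-1}$ and its index $c=c_i$. Every $j>c$ has $z_{i-1,j}<S_j-3\eta$. The right side of (7) is at most $2\eta$, so a regular extension has $z_{i,j}<S_j-\eta$ for every $j>c$. Lemma 2, with $\gamma=\eta m$, thus applies to $\{Z^{i-1}=z^{i-1}\}$ and to each of its regular extensions. The corresponding $\xi$ is negligible because $K=2^{o(m)}$.

Next, apply Lemma 1 to $\pi_{i-1}$ and $\pi_i$. Under $P_c$, except with probability $(M+2)2^{-\eta^2m}$,
$$D_j\ge-\eta^2m\quad(j>c),\qquad\sum_{j>c}D_j\le(\eta+\eta^2)m .$$
These inequalities give $\sum_{j>c}D_j^+\le(\eta+(M+1)\eta^2)m$. Rounding adds at most $M\eta^2$, so they imply (7).

The irregular extensions of $z^{i-1}$ therefore have negligible probability under $P_c$. Subtracting the regular extensions from $\{Z^{i-1}=z^{i-1}\}$ shows that the same holds under $P_M$. Summing over the polynomially many records, we obtain two conclusions. First, all steps are regular under $P_M$, except with negligible probability. Second,
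$$\sum_{z^i}\big|P_M(z^i)-P_{c_i}(z^i)\big|\ \text{ is negligible},\tag{8}$$
where $c_i$ is evaluated at $z^{i-1}$.

The output at a time $t\in(t_{i-1},t_i]$ is a function of $(\pi_i,y)$. By Lemma 2(b), summed over records, it is correct and has $J(t)>c_i$ only with negligible probability. Set $u(t)=\tau_{c_i}$ on this interval, with $u(t)=0$ if $c_i=0$. Apart from a negligible event, the output at time $t$ is either wrong or has age at least $t-u(t)$.

*Step 2: A blind scheduler that generates the record.* The scheduler starts with $Z_0=0$ and works in stages. Stage $i$ starts once $t_i$ has been reached and stage $i-1$ has ended.

In stage $i$, it serves each job $j>c_{i-1}$ that arrived by $t_i$ until its attained service is at least $Z_{i-1,j}+3\eta$ or it is delivered. It sets $c_i$ to the index of the newest delivered job, which on $G$ agrees with the definition above. It then draws $Z_i$ from $P_{c_i}(\,\cdot\mid Z^{i-1})$, taking $Z_i=0$ if the conditioning event is null.

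By causality of the code, this draw requires only the arrival times up to $t_i$ and the sizes $S_1,\dots,S_{c_i}$. Some of these jobs may be unfinished, but they will never be served again. For each of them, the scheduler substitutes, once and for all, an independent draw from $F$ conditioned to exceed its attained service. Given the scheduler's observations, the true sizes have exactly this law and are independent of the other sizes. The substitution thus leaves the law of the age unchanged. We may analyze the scheduler as if it used the true sizes of these abandoned jobs.

Let $Q$ be the law of its record. We have $Q(z^i)=Q(z^{i-1})P_{c_i}(z_i\mid z^{i-1})$. By (8), each step increases the total variation distance between $Q$ and $P_M$ by a negligible amount. There are $h/\eta$ steps, so the distance between the complete records is negligible.

Suppose that all steps are regular. By (7) for step $i-1$, stage $i$ takes at most $\eta+(2M+1)\eta^2$, plus $3\eta$ for each new arrival. By induction, it ends by
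$$t_i+\eta+(2M+1)h\eta+3M\eta .$$
Hence, on $G$, there is a deterministic $d=O_h(\sqrt\eta)$ such that the scheduler holds a job of arrival time at least $u(t)$ by time $t+d$. Its age area on $[0,h]$ is therefore at most $\int_0^h(t-u(t))\,dt+dh$.

*Step 3: Comparison.* Now average over the arrivals and sizes. The scheduler is blind, so its expected area is at least $hV_h$. On $G^c$, its area is at most $h^2$. By Steps 1 and 2, the expected age area of the code in the window is at least
$$hV_h-h^2\,\mathbb P(G^c)-dh-h\int_0^h\mathbb P(\text{wrong at }t)\,dt-o(1).$$
Averaging over the past and over consecutive windows gives
$$\Delta_{f_m}(\varepsilon_m)/m\ge V_h-h\,\mathbb P(G^c)-d-h\varepsilon_m-o(1).$$
Let $m\to\infty$, then $\eta\to0$, and finally $h\to\infty$. Lemma 3 and part (a) complete the proof. ∎

As an example, let $F$ be exponential with mean $1/\mu$. The deliveries of any blind scheduler can be embedded in a Poisson process of rate $\mu$ that is independent of the arrivals. Always serving the newest job is therefore optimal, and $V=1/\nu+1/\mu$ [18], [19]. For the corresponding table sources, the minimum age over all codes in Theorem 3 is $m(1/\nu+1/\mu)+o(m)$. Raising $\nu$ makes cheap updates plentiful, but the coefficient never falls below the mean size $1/\mu$.

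## VII. On the Optimality of Encoding Updates Separately

The code in Theorem 3(a) describes one update with each bit. We now show that, without feedback, this restriction can be costly.

Call a code without feedback *separable* if each bit is a function of the common data and of a single $X_j$, where $j$ is determined by the common data. The common data are the earlier bits, the arrival times so far and the shared randomness. This class includes selective encoding with an empty symbol and rateless hashing with preemption.

**Theorem 4.** *For every fixed $\lambda>0$ and all sufficiently large integers $b$, there is a source with $\Delta_0(0)\le5b$ for which every separable code with error probability at most $1/8$ has average age at least $\lambda b^2/32$.*

**Proof:** Let $\Lambda=\lceil\lambda b\rceil$ and $\beta=\Lambda b$. Let $X=(X',X'')$ consist of independent uniform strings of $b$ and $\beta$ bits. Independently of $X$, the receiver observes $X''$ with probability $1/\Lambda$, and $X'$ otherwise. It knows which case occurred. The number $B$ of missing bits is $b$ or $\beta$, and $\mathbb E[1/B]\le2/\beta$.

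Use frames of length $b$, and send the bitwise parity of all the $X'_j$ in a frame. If exactly one $X'_j$ is missing at the receiver, it recovers that string, and it already knows $X''_j$. The probability of this event tends to $1/e$. By (2), $\Delta_0(0)\le5b$ for large $b$.

Now take a separable code and a window of length $w=\beta/16$, and fix $\Omega$. Let $\Pi$ be the bits sent in the window and received by its end. The values that produce $\Pi=\pi$ form a product set $\prod_j\mathcal A_{\pi,j}$. Put $\ell_j(\pi)=-\log\mathbb P(X_j\in\mathcal A_{\pi,j})\ge0$. Then $\sum_j\mathbb E\,\ell_j(\Pi)=H(\Pi)\le w$. The $B_j$ are independent of $\Pi$, so
$$\mathbb P\big(\ell_j(\Pi)>B_j/2\text{ for some }j\big)\le w\,\mathbb E[2/B]\le1/4 .$$

Condition further on the side information. The probability that the receiver outputs update $j$ correctly while $\ell_j(\Pi)\le B_j/2$ is at most
$$\sum_{\pi:\,\ell_j(\pi)\le B_j/2}2^{-B_j}\prod_{i\ne j}\mathbb P(X_i\in\mathcal A_{\pi,i}\mid Y_i).$$
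In this sum, $2^{-B_j}\le2^{-B_j/2}\,\mathbb P(X_j\in\mathcal A_{\pi,j})$. The product sets are disjoint, so the sum is at most $2^{-B_j/2}\le2^{-b/2}$.

The output is thus fresh and correct with probability at most $1/4+\lambda w2^{-b/2}$. By (1), the average age is at least $w/2\ge\lambda b^2/32$ for large $b$. ∎

## VIII. Conclusions

We studied timely source coding of i.i.d. Poisson updates when only the receiver knows which values are likely. Without feedback, a single-letter Wyner–Ziv quantity determines the minimum age, within the factors and additive term of Theorem 1. At a fixed arrival rate and error probability, the transmitter's ignorance can square the order of the age, and can do no worse. With feedback, in the scaling of Theorem 3, rateless hashing under a nearly optimal blind scheduler attains the worst-case minimum age to first order.

We have not characterized the minimum age of each individual source when feedback is available, and the constants in Theorem 1 are not optimized. It also remains open whether the converse of Theorem 3 holds for sources whose side information has only polynomially many bits in $m$.
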